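# Divided Selves and the Limits of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of selves learns about a binary state by passing on a memory that each can rewrite. As in Wilson (2014), no self knows the date. But here the selves disagree: each privately draws her stakes from a fixed atomless distribution. Let $B$ be the range of log stakes, and $\Lambda$ the range of the signal's log likelihood ratio. If $B>\Lambda$, the accuracy of every equilibrium is at most a constant times the informativeness of one signal, however large the memory and however long the horizon. If $B<\Lambda$, some finite-memory equilibria learn almost perfectly over long horizons, once signals are suitably filtered. Binary signals need no filter. So as news grows rare relative to the turnover of selves, the best attainable accuracy tends to zero or one, according as $B$ is above or below $\Lambda$.

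## 1 Introduction

This paper asks how much can be learned through a memory whose keepers disagree. Wilson (2014) modeled a forgetful decision maker as a sequence of selves. Each inherits a memory state, sees one signal, and picks the state to pass on. She showed that the optimal finite memory is an equilibrium of this game, and that it displays several familiar biases.

Her selves have identical preferences, so over long horizons the only obstacle to learning is capacity. That obstacle disappears quickly, since the best error rate falls exponentially in the number of memory states. Yet the successive keepers of a case file or a precedent seldom share a standard of proof, and one person weighs risks differently on different days. I therefore let each self privately draw her own stakes, and I allow the memory to be as large as one likes.

Two numbers then matter. The *conflict* $B$ is the range of the selves' standards of proof, in log odds. The *reach* $\Lambda$ is the range of the log likelihood ratio of one signal.

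Proposition 2 is the main result. If $B>\Lambda$, the final decision is at most a constant times as informative as one signal. The constant depends on neither the memory, nor the horizon, nor the equilibrium. So when the memory changes hands much more often than news arrives, almost nothing is ever learned. The same is true of weak Gaussian signals under any conflict, even though their likelihood ratios are unbounded.

I next show that the threshold is exact. For binary signals with $B<\Lambda$, Proposition 4 builds equilibria with the ladder shape of Wilson's optimum. With enough states and a long horizon, the conflict costs less than one memory state, measured by the odds ratio of the decision. For any signal with $B<\Lambda$, Proposition 5 obtains nearly complete learning after a fixed filter discards most of the evidence. Corollary 1 combines the two sides in a zero–one law.

The results also give a reason for coarse memory that does not rest on capacity. Proposition 3 shows that when bounded news is rare, equilibrium beliefs concentrate on points roughly $B$ or more apart. Hellman and Cover (1970) showed that adjacent beliefs in an ergodic memory are at most $\Lambda$ apart. Learning breaks down when these two demands collide.

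## 2 The Model of Divided Selves

The state of the world is $\theta\in\{H,L\}$, with prior chance $p_0$ of $H$. One action is eventually taken. Action 0 pays zero, and action 1 pays $\pi^H>0$ in state $H$ and $\pi^L<0$ in state $L$. A new self is in charge each period. She cares only about the eventual action, and values it with her own stakes $(\pi^H,\pi^L)$. These matter only through her *bias*
$$b=\log\frac{p_0\pi^H}{(1-p_0)|\pi^L|}.$$
Biases are private, and are independent draws from an atomless cdf $G$, independent of all else. Let $[\underline b,\bar b]$ be the smallest interval containing the support of $G$, and put $B=\bar b-\underline b\in(0,\infty]$.

Signals are i.i.d. given $\theta$, with distinct and mutually absolutely continuous laws $\mu^H,\mu^L$. The *evidence* in a signal is its log likelihood ratio $z$. Its essential bounds are $\underline z<0<\bar z$, and $\Lambda=\bar z-\underline z\in(0,\infty]$. The *informativeness* $\epsilon$ of the signal is the total variation distance between $\mu^H$ and $\mu^L$. Rare but strong news has small $\epsilon$ and large $\Lambda$.

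The set $\mathcal M$ of memory states is finite or countably infinite. The first state is drawn from some distribution $g^0$. Each period, the process terminates with chance $\eta\in(0,1)$, and the current self then picks the action. Otherwise she sees a signal and picks the next memory state, which can be any element of $\mathcal M$. Her choices depend only on the current state, her signal, and her bias. In particular, she does not know the date.

Let $a^\theta$ be the chance that action 1 is eventually taken in state $\theta$. A self with bias $b$ has ex ante payoff proportional to $e^ba^H-a^L$. I measure learning by the *accuracy*
$$A=a^H-a^L,$$
which is one under full information and zero under no information.

## 3 Preliminary Analysis

Let $f_i^\theta$ be the chance that the process terminates in memory state $i$, given $\theta$. It is proportional to the expected number of visits to $i$. Also, $f^\theta$ is the stationary law of the chain that restarts from $g^0$ with chance $\eta$ and otherwise follows the selves' transitions. I delete states that are never reached.

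Following Piccione and Rubinstein (1997) and Wilson (2014), a self in state $i$ attaches to it the log likelihood ratio $x_i=\log(f_i^H/f_i^L)$. I call $x_i$ her *belief*. Let $v_i^\theta$ be the chance that action 1 is eventually taken, starting from $i$. Strategies form an **equilibrium** if, for every $i$ and almost every $(z,b)$:

1. a self who sees evidence $z$ moves only to states $j$ that maximize $e^{x_i+z+b}v_j^H-v_j^L$;
2. a self who must decide takes action 1 iff $x_i+b>0$.

These are Wilson's team equilibrium conditions, with each self using her own stakes.

Now merge all memory states with the same pair $(v^H_i,v^L_i)$. Let $X$ be the log likelihood ratio of the merged state, drawn from $f^\theta$, and let $X'$ be that of its successor after one signal.

**Proposition 1 (Cutoffs).** *In any equilibrium, the action is almost surely 1 iff $X+b>0$. There is also a nondecreasing $c:\mathbb R\to[-\infty,\infty]$ such that, for every $k$, almost surely*
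$$X'>k\iff X+z+b>c(k).$$

This extends Wilson's Proposition 2. The memory responds only to the sum $z+b$, so it cannot distinguish a well-informed self from an opinionated one.

The next lemma applies Hellman and Cover's idea of balancing flows across a cut. Write $f_x^\theta=P^\theta(X=x)$, and let $J$ be the open interval $(\inf X,\sup X)$. Let $p_k^\theta(x)$ be the chance of crossing $k$ from belief $x$. This is the chance that $X'>k$ if $x\le k$, and that $X'\le k$ if $x>k$. Define
$$\Gamma_k(x)=\begin{cases}e^{x-k}p^H_k(x)-p^L_k(x)&\text{if }x\le k,\\ e^{k-x}p^L_k(x)-p^H_k(x)&\text{if }x>k.\end{cases}$$

**Lemma 1 (Flows).** *In any equilibrium, for every $k\in J$,*
$$\sum_x\max\{f_x^H,\,e^kf_x^L\}\,\Gamma_k(x)>0.\tag{1}$$

*Proof.* Let $N^\theta=P^\theta(X'>k)-P^\theta(X>k)$ be the net upward flow. Since $f_x^H=e^xf_x^L$, the sum in (1) equals $N^H-e^kN^L$. If $g$ is the chance of starting above $k$, stationarity gives $(1-\eta)N^\theta=\eta\,[P^\theta(X>k)-g]$. The sum is therefore a positive multiple of
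$$E^L(e^X-e^k)^+-g(1-e^k).$$
Now $E^Le^X=1$, and $X$ takes values on both sides of $k$. By Jensen's inequality, the first term strictly exceeds $(1-e^k)^+$. ∎

To interpret (1), consider an observer who is indifferent between the actions at belief $k$. A crossing helps him when the evidence has carried $x+z$ past $k$. It hurts him when only the self's bias made the difference. On balance, the crossings must help.

## 4 General Properties of Equilibrium Memory

**Proposition 2 (An Incentive Bound on Learning).**

*(a) Suppose $B>\Lambda$. Choose $b_-,b_+$ with $b_+-b_->\Lambda$ and $q\equiv\min\{G(b_-),1-G(b_+)\}>0$, and let $\gamma=\min\{1,(b_+-b_--\Lambda)/6\}$. Then every equilibrium, with any memory and any $\eta$, satisfies*
$$A\le\frac{16(3\gamma+\Lambda)}{q\gamma^2}\,\epsilon .\tag{2}$$

*(b) For every $G$ there is a constant $C$ with the following property. If $z$ is normal with variance $\nu^2$ and mean $\pm\nu^2/2$ in states $H$ and $L$, then every equilibrium, with any memory and any $\eta$, satisfies $A\le C\nu$.*

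For an intuition, fix a belief $k$. Evidence can produce helpful crossings only from a window of width $\Lambda$ around $k$. Biases span more than $\Lambda$. So wherever the cutoff $c(k)$ lies, bias alone carries the states on one side of the window across $k$, with a chance bounded away from zero. The gain from evidence is at most $\epsilon$ per unit of mass. By Lemma 1, that side must then be nearly empty, relative to the mass at $k$ or on the other side.

Thus the belief distribution falls steeply in one direction at every point. Because cutoffs are monotone, it cannot first fall and then rise. It therefore has a single narrow peak, which is the same in both states of the world. Learning would require two.

A much smaller conflict already makes the memory discrete.

**Proposition 3 (Endogenous Coarseness).** *Suppose $\Lambda<\infty$, and let $0<\zeta<\zeta'<B$. There is a constant $C$, depending only on $G,\Lambda,\zeta,\zeta'$, such that in every equilibrium and for each $\theta$, two independent draws $X,\tilde X$ of the belief satisfy*
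$$P^\theta(\zeta\le|X-\tilde X|\le\zeta')\le C\epsilon .$$

When news is rare, two beliefs are thus almost always nearly equal, or else about $B$ or more apart. Spare memory states cannot be used to fill the gaps.

## 5 An Analytical Example

I now illustrate how learning works when the conflict is small. Take three memory states and a symmetric binary signal with likelihood ratios $\xi>1$ and $1/\xi$, so that $\Lambda=2\log\xi$. Let $G$ be uniform on $[-B/2,B/2]$ with $B<4\Lambda/5$. I solve the equilibrium conditions in the limit $\eta\to0$.

Suppose a high signal moves the memory from state 1 to 2 when $b>t$, and a low signal moves it back when $b<t$. Between states 2 and 3, use the threshold $-t$. With $\rho=(1-G(t))/G(t)$, balancing flows gives
$$f^H\propto(1,\rho\xi,\xi^2),\qquad f^L\propto(\xi^2,\rho\xi,1).$$
The beliefs are $(-\Lambda,0,\Lambda)$ whatever $t$ is, and so action 1 has chances $(0,\frac12,1)$.

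By equation (7) in the Appendix, the self with bias $t$ is indifferent about leaving state 1 when $t=-x_1-\log(a^H/a^L)$. This reads
$$e^t=\frac{2+\rho\xi}{2+\rho/\xi}.$$
As $t$ rises from $0$ to $B/2$, $\rho$ falls from 1 to 0, and so there is a unique solution.

The biases here decide *whether* a signal is recorded, but never the direction of the move. They do the work of Wilson's randomization. As $B\to0$, we have $t\to0$ and hence $\rho\to0$, which recovers her sticky extreme states.

## 6 Equilibria with Low Termination Chances

Write $\lambda=e^\Lambda$ and $b^*=\max\{|\underline b|,|\bar b|\}$. The *odds ratio* of the decision is
$$Q=\frac{a^H(1-a^L)}{a^L(1-a^H)}.$$
Even with no incentive constraints, $M$ states give $Q\le\lambda^{M-1}$ (Hellman and Cover 1970; Wilson 2014, proof of Proposition 3).

**Proposition 4 (Ladders).** *Let the evidence take values $z_1<\dots<z_S$, and suppose $B<\min\{z_2-z_1,\,z_S-z_{S-1}\}$. For a binary signal this is just $B<\Lambda$. Let $(M-1)\Lambda>5b^*$. For all small $\eta$, there is an equilibrium with $M$ states such that:*

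*(a) The memory moves from $j$ to $j+1$ when $z=z_S$ and $b>t_j$. It moves from $j+1$ to $j$ when $z=z_1$ and $b<t_j'$. It makes no other moves.*

*(b) The thresholds $t_j$ and $t_j'$ lie in $(\underline b,\bar b)$ and strictly fall in $j$. As $\eta\to0$, $x_{j+1}-x_j\to\Lambda$.*

*(c) $Q>\lambda^{M-1}e^{-B}>\lambda^{M-2}$, and both error chances are below $e^{3b^*/2}\lambda^{-(M-1)/2}$.*

So divided selves with $M$ states achieve a higher odds ratio than any united team with $M-1$.

With richer signals, a strong bias and weak evidence can together imitate strong evidence. The remedy is to withhold the weak evidence. A *filter* is a fixed garbling, applied independently to each signal before any self sees it. It has no memory, and it observes neither the memory state nor the bias.

**Proposition 5 (Filtered Learning).** *Take any signal with $B<\Lambda$, and any $\delta>0$. There is an $M$ such that, for all small $\eta$, some filter admits an equilibrium with $M$ states and $A>1-\delta$.*

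This equilibrium has two stable states, one for each opinion. Between them lie fragile states, from which uninformed selves soon push the memory back. Opinion changes only after a quick run of contrary news.

To combine the results, fix $G$ and a signal, and let the signal arrive in each period only with chance $h$. Small $h$ means that selves turn over quickly relative to news. Let $A^*(h)$ be the supremum of accuracy over all filters, memories, termination chances, and equilibria.

**Corollary 1 (A Zero–One Law).** *If $B<\Lambda$, then $A^*(h)=1$ for every $h\in(0,1]$. If $B>\Lambda$, then $A^*(h)=O(h)$.*

*Proof.* Rare arrival leaves $\Lambda$ unchanged and multiplies $\epsilon$ by $h$. A filter raises neither, and the bound (2) increases in both. Apply Propositions 5 and 2(a). ∎

For Poisson news, no filter is needed. Let the signal be whether an event of chance $r^\theta h$ occurs, where $r^H>r^L>0$ and $r^Hh<1$.

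**Corollary 2 (Poisson News).** *Without any filter, the supremum of equilibrium accuracy is one for every $h$ if $B\le\log(r^H/r^L)$. Otherwise it is $O(h)$.*

*Proof.* The signal is binary with $\epsilon=(r^H-r^L)h$, and its reach falls strictly to $\log(r^H/r^L)$ as $h\downarrow0$. Apply Propositions 4 and 2(a). ∎

## 7 Behavioral Predictions

Several patterns that Wilson traced to scarce memory arise here when memory is free.

First, beliefs are categorical. By Proposition 3, rare bounded news forces separated levels of conviction in every equilibrium. Their minimum spacing is set by the conflict, and a larger memory does not reduce it.

Second, attending only to salient evidence can be essential. Take weak Gaussian signals and any bounded distribution of biases. If the selves see everything, Proposition 2(b) says that they learn almost nothing. If they see only occasional extreme realizations, Proposition 5 says that they can learn almost everything.

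Third, the equilibria of Proposition 4 show a confirmation bias along the whole ladder. The more the memory favors $H$, the lower is the threshold for recording a high signal, and the more pessimistic a self must be to record a low one. This holds even in a symmetric problem, and so does not rely on a skewed prior.

## 8 Related Literature and Conclusion

**A. Finite Memory.** Hellman and Cover (1970) introduced the ladder, and Wilson (2014) supplied the game studied here. Later work relaxes the statistical assumptions but keeps a single objective for the memory; see Chatterjee and Hu (2023), Leung (2026), and the survey by Berg, Ordentlich, and Shayevitz (2024). Liu and Miao (2025) add a strategic sender, who controls the flow of information to an automaton but cannot rewrite it. The use of runs in Proposition 5 echoes Cover (1969). To my knowledge, a bound like (2), which holds for every memory size, is new.

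**B. Strategic Communication.** Conflict coarsens communication in Crawford and Sobel (1982), and distorts recall in Bénabou and Tirole (2002). The closest dynamic model is Anderlini, Gerardi, and Lagunoff (2012). Their agents pass cheap-talk messages along a sequence and are biased about their successors' decisions, which rules out convergence to certainty. Here the conflict is dispersion among the writers. It can leave almost nothing learned, uniformly in the horizon, and it does so only beyond an exact threshold.

Battaglini (2017) also compares conflict with the strength of one signal. His is a static game between many citizens and one policy maker, with no record to preserve. The contrast between Poisson and Gaussian news recalls repeated games with frequent moves (Abreu, Milgrom, and Pearce 1991; Sannikov and Skrzypacz 2007).

**C. Social Learning.** When the whole history of actions is visible, learning is restored by unbounded signals (Smith and Sørensen 2000) or by diverse tastes (Goeree, Palfrey, and Rogers 2006). Lobel and Sadler (2016) show that diverse tastes instead hurt when agents see few predecessors. Their agents observe actions, whereas mine choose freely among unlimited messages. Jackson, Malladi, and McAdams (2020) study messages that mutate exogenously along a chain.

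**D. Scope.** I have assumed two states of the world, and my proofs use the selves' ignorance of the date. The bound (2) has force only when one period's signal is fairly uninformative, and I have not optimized its constant. I leave open the case $B=\Lambda$ of Corollary 1, and the exact threshold for unfiltered signals with more than two realizations.

## A Omitted Proofs

### A.1 Cutoffs: Proof of Proposition 1

**Step 1: Values are monotone in beliefs.** The function $W(\ell)=\sup_j(\ell v_j^H-v_j^L)$ is convex. Using its right derivative, put
$$w^H(y)=W'(e^y),\qquad w^L(y)=e^yw^H(y)-W(e^y).$$
Both are nondecreasing. For all but countably many $y$, any maximizer $j$ at $\ell=e^y$ has $v_j=w(y)$. Since $G$ is atomless, $v_i=\psi(x_i)$, where
$$\psi^\theta(x)=\eta\,(1-G(-x))+(1-\eta)\,E^\theta w^\theta(x+z+b).$$
Each term is nondecreasing in $x$. So the level sets of $\psi=(\psi^H,\psi^L)$ are intervals. Moreover, $\psi(x)=\psi(\tilde x)$ implies that $G(-x)=G(-\tilde x)$, and that $w(x+z+b)=w(\tilde x+z+b)$ almost surely. Here I use that $\mu^H$ and $\mu^L$ have the same null sets.

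**Step 2: Merging.** The likelihood ratio of a merged state is a weighted average of those of its members. Its belief $X$ thus lies in the same level set of $\psi$ as theirs. By Step 1, almost surely the action is 1 iff $X+b>0$, and $\psi(X')=w(X+z+b)$.

**Step 3: Cutoffs.** Let $D$ be the set of $y$ such that $w(y)$ is the value pair of some merged state, and let $\phi(y)$ be that state's belief. Almost surely, $X+z+b\in D$ and $X'=\phi(X+z+b)$.

Suppose $y<y'$ and $\phi(y)>\phi(y')$. Then $w(y)\le w(y')$, while monotonicity of $\psi$ gives $w(y)\ge w(y')$. So the two merged states coincide, a contradiction. Thus $\phi$ is nondecreasing. Put $c(k)=\sup\{y\in D:\phi(y)\le k\}$. Ties have chance zero because $G$ is atomless. ∎

### A.2 The Incentive Bound: Proof of Proposition 2

For (a), choose $t$ with $b_+\ge t+\bar z+3\gamma$ and $b_-\le t+\underline z-3\gamma$. For (b), take any $b_-<b_+$ with $q>0$, let $t$ be their midpoint, and let $\gamma=\min\{1,(b_+-b_-)/6\}$. Put $\kappa=q/4$.

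I may assume $\epsilon\le\kappa\gamma/8$. Otherwise the bound in (a) exceeds one, and (b) need only be shown for small $\nu$. I may also assume that $J$ is nonempty, since otherwise $X\equiv0$ and $A=0$.

Say that $k$ *leaks up* if $c(k)\le k+t+\gamma$, and *leaks down* if $c(k)\ge k+t-\gamma$. Several arguments below have a mirror image, obtained by swapping $H$ with $L$ and reversing all signs.

**Step 1: If $k$ leaks up and $x\le k$, or if $k$ leaks down and $x>k$, then**
$$\Gamma_k(x)\le(\epsilon-\kappa|x-k|)\,\mathbf 1\{|x-k|\le\gamma\}.\tag{3}$$

I treat the first case. Let $u=k-x$. Crossing chances differ between $H$ and $L$ by at most $\epsilon$, so
$$\Gamma_k(x)\le\epsilon-(1-e^{-u})\,p^H_k(x).\tag{4}$$
Also, $P^H(z<-\gamma)\le\epsilon/(e^\gamma-1)\le1/2$.

In case (a), let $u\le\bar z+\gamma$. Then $z\ge-\gamma$ and $b>b_+$ imply $x+z+b>k+t+\gamma\ge c(k)$. So $p^H_k(x)\ge q/2$. Since $1-e^{-u}\ge u/2$ on $[0,1]$, (4) gives $\Gamma_k(x)\le\epsilon-\kappa\min\{u,\gamma\}$, which implies (3). For $u\ge\bar z$, we have
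$$\Gamma_k(x)=E^L\big[(e^{z-u}-1)\mathbf 1\{x+z+b>c(k)\}\big]\le0.$$

In case (b), the same argument covers $u\le\gamma$. For $u>\gamma$, a crossing occurs whenever $z>u-\gamma$ and $b>b_+$. Let $\varphi$ be the density of $z$ in state $L$. It satisfies $\varphi(u+w)\le\varphi(u)e^{-\gamma w/\nu^2}$ for $w>0$, and $\varphi(u-w)\ge\varphi(u)$ for $0<w<\gamma$. Hence
$$\frac{\Gamma_k(x)}{\varphi(u)}\le\int_0^\infty(e^w-1)e^{-\gamma w/\nu^2}dw-q\int_0^\gamma(1-e^{-w})\,dw.$$
The right side does not depend on $u$, and is negative for small $\nu$.

**Step 2: Two points of $J$ at distance $\gamma/2$ cannot both leak in both directions.**

Suppose that $k_1$ and $k_2$ do. Put $\delta=\epsilon/\kappa\le\gamma/8$ and $m_i=P^L(|X-k_i|<\delta)$. At $k_1$, inequality (3) holds for every $x$.

Only beliefs within $\delta$ of $k_1$ can contribute positively to (1). Their weights are at most $e^{k_1+\delta}f_x^L$, so they contribute at most $2\epsilon e^{k_1}m_1$. Beliefs within $\delta$ of $k_2$ are at distance between $3\delta$ and $\gamma$ from $k_1$. They contribute at most $-2\epsilon e^{k_1}m_2$. Lemma 1 thus gives $m_1>m_2$. The same argument at $k_2$ gives $m_2>m_1$, a contradiction.

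**Step 3: There is $k_0\in[\inf J,\sup J]$ such that all points of $J$ below $k_0$ leak up, and all points of $J$ above $k_0$ leak down.**

Suppose that $k<k'$ lie in $J$, that $k$ does not leak up, and that $k'$ does not leak down. Let $\hat k$ be the supremum of the points in $[k,k']$ that do not leak up. Since $c$ is nondecreasing, $c(y)\ge\hat k+t+\gamma$ for all $y\ge\hat k$. So every point of $[\hat k,\hat k+2\gamma]$ leaks down, and thus $k'>\hat k+2\gamma$.

Every point of $(\hat k,\hat k+2\gamma]$ then lies in $J$ and leaks in both directions, contrary to Step 2. So no such pair exists. Let $k_0$ be the infimum of the points of $J$ that do not leak up, or $\sup J$ if there are none.

**Step 4: Beliefs concentrate at $k_0$.**

For $u\ge0$, define
$$T_+(u)=E^H(1-e^{u-z})^+,\qquad T_-(u)=E^L(1-e^{u+z})^+.$$
Both are nonincreasing and equal $\epsilon$ at zero. Let $I_\pm=\int_0^\infty T_\pm(u)\,du$. Whatever the cutoff, a belief $x\le k$ contributes at most $f_x^HT_+(k-x)$ to (1). So for $k>k_0$, Lemma 1 and Step 1 give
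$$\kappa E^H\big[(X-k)\mathbf 1\{k<X\le k+\gamma\}\big]\le\epsilon P^H(k<X\le k+\gamma)+E^H\big[T_+(k-X)\mathbf 1\{X\le k\}\big].$$
If $k\ge\sup J$, this holds because the left side is zero.

Add these inequalities at $k,\ k+\gamma/2,\ k+\gamma,\dots$ The left sides total at least $\kappa E^H\min\{(X-k)^+,\gamma/2\}$. The first terms on the right total at most $2\epsilon$, and the second terms at most $\epsilon+2I_+/\gamma$. Letting $k\downarrow k_0$,
$$E^H\min\{(X-k_0)^+,1\}\le\frac2{\kappa\gamma}\Big(3\epsilon+\frac{2I_+}{\gamma}\Big).\tag{5}$$
This is trivially true if $k_0=+\infty$. The mirror argument bounds $E^L\min\{(k_0-X)^+,1\}$ in the same way, with $I_-$ in place of $I_+$.

**Step 5: Completing the proof.**

Let $X^H$ and $X^L$ be independent, with laws $f^H$ and $f^L$. For any set $Y$ of beliefs,
$$f^H(Y)-f^L(Y)=\sum_{x\in Y,\ x'\notin Y}f^H_xf^L_{x'}(1-e^{x'-x})\le E\min\{(X^H-X^L)^+,1\}.$$
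The last term is at most the sum of the two expectations bounded in Step 4, even if $k_0$ is infinite. By Proposition 1, the action depends only on $X$ and $b$. Hence
$$A\le\frac{16}{q\gamma}\Big(3\epsilon+\frac{I_++I_-}{\gamma}\Big).$$
In case (a), $I_+\le\epsilon\bar z$ and $I_-\le\epsilon|\underline z|$, which gives (2). In case (b), for $\nu\le1$, we have $\epsilon\le\nu$ and $I_\pm\le E^Hz^+\le\nu$. ∎

### A.3 Coarseness: Proof of Proposition 3

It suffices to treat small $\epsilon$. Choose $b_-,b_+$ with $b_+-b_->\zeta'$ and $q>0$. Let $t$ be their midpoint, and let $\gamma=\min\{\zeta,\,b_+-b_--\zeta'\}/4$. Let $Y_k^-$ and $Y_k^+$ be the beliefs below and above $k$ whose distance from $k$ lies in $[\gamma,\zeta'/2+\gamma]$.

Suppose $c(k)\le k+t$. Then each $x\in Y_k^-$ crosses $k$ whenever $z\ge-\gamma$ and $b>b_+$. By (4), $\Gamma_k(x)\le-(1-e^{-\gamma})q/4$ on $Y_k^-$. If instead $c(k)>k+t$, the same holds on $Y_k^+$.

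For every $x$, we have $\Gamma_k(x)\le\epsilon\mathbf 1\{|x-k|<\Lambda\}$. Within a bounded distance of $k$, the weights in (1) are within constant factors of both $f_x^H$ and $e^kf_x^L$. Lemma 1 therefore gives a constant $C'$ with
$$P^\theta(Y_k^-)P^\theta(Y_k^+)\le\min\{P^\theta(Y_k^-),P^\theta(Y_k^+)\}\le C'\epsilon\,P^\theta(|X-k|<\Lambda).$$
If $k\notin J$, the minimum is zero. Any pair $x<\tilde x$ with $\zeta\le\tilde x-x\le\zeta'$ lies in $Y_k^-\times Y_k^+$ for some $k\in\gamma\mathbb Z$. Summing over this grid gives the result with $C=2C'(2\Lambda/\gamma+1)$. ∎

### A.4 Ladders: Proof of Proposition 4

Let $n=\lfloor b^*/\Lambda\rfloor+1$. Then $(n-1)\Lambda\le b^*<n\Lambda$ and $M\ge2n$. For small $\zeta>0$, put $I=[\underline b+\zeta,\bar b-\zeta]$.

**Step 1: A best-reply map.** Given thresholds $t_j,t_j'\in I$, start in state 1 and move as in part (a). This defines $f^\theta$ and $x$, continuously in the thresholds and in $\eta\ge0$. Provisionally, let the chance $d_i$ of action 1 in state $i$ be 0 for $i\le n$, be 1 for $i>M-n$, and be $1-G(-x_i)$ otherwise.

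Let $\Delta_j^\theta=(v^\theta_{j+1}-v_j^\theta)/\eta$. In terms of the transition matrix $P$ in state $\theta$,
$$\Delta_j^\theta=\sum_{l\ge0}(1-\eta)^l\big[(P^ld)_{j+1}-(P^ld)_j\big].$$
The chain is irreducible and aperiodic on a compact set of thresholds, so the series converges uniformly. Thus $\Delta_j^\theta$ extends continuously to $\eta=0$. Step 2 shows that it is positive there, and hence for small $\eta$. Define
$$c_j=\log(\Delta_j^L/\Delta_j^H),\qquad\tau_j=c_j-x_j-\bar z,\qquad\tau_j'=c_j-x_{j+1}-\underline z.$$
Map $(t,t')$ to $(\tau,\tau')$, truncating each coordinate to $I$. For small $\eta$, Brouwer's theorem gives a fixed point.

**Step 2: The map at $\eta=0$.** Detailed balance gives
$$\frac{f^\theta_{j+1}}{f^\theta_j}=\frac{\mu^\theta(z_S)\,(1-G(t_j))}{\mu^\theta(z_1)\,G(t_j')}.\tag{6}$$
So $x_{j+1}-x_j=\Lambda$ and $\tau_j=\tau_j'$. Since $\Lambda>B$, the sequence $d_i$ is nondecreasing, with at most one term in $(0,1)$.

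The value recursion is $(1-\eta)(Pv-v)_i=\eta(v_i-d_i)$, and $v_i^\theta\to a^\theta$ as $\eta\to0$. Divide by $\eta$, take the limit, multiply by $f_i^\theta$, and sum over $i\le j$. By detailed balance the left side telescopes:
$$f_j^\theta\,\mu^\theta(z_S)\,(1-G(t_j))\,\Delta_j^\theta=\sum_{i\le j}f_i^\theta(a^\theta-d_i).$$
The right side equals $P^\theta(i\le j)\,a^\theta$ if $d_j=0$, and $P^\theta(i>j)(1-a^\theta)$ if $d_{j+1}=1$. At least one of these cases holds, so $\Delta_j^\theta>0$.

Write $\mathcal L(\cdot)$ for the log likelihood ratio of an event, and $y_0,y_1$ for those of the two actions. Taking ratios,
$$\tau_j=\begin{cases}-\mathcal L(i\le j)-y_1&\text{if }d_j=0,\\-\mathcal L(i>j)-y_0&\text{if }d_{j+1}=1.\end{cases}\tag{7}$$
Hence $\tau_{j-1}>\tau_j$. If $d_j\in\{0,1\}$, both are given by the same line of (7), and $x_i$ strictly rises in $i$. If $d_j\in(0,1)$, use $\mathcal L(i\le j-1)<y_0$ and $y_1<\mathcal L(i>j)$.

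In particular, $\tau_1=-x_1-y_1$ and $\tau_{M-1}=-x_M-y_0$, so that
$$\log Q=y_1-y_0=(M-1)\Lambda-(\tau_1-\tau_{M-1}).\tag{8}$$

**Step 3: For small $\zeta$, every fixed point at $\eta=0$ has all $\tau_j$ in the interior of $I$.**

Suppose not. By symmetry, take fixed points with $\zeta\to0$ and $\tau_1\ge\bar b-\zeta$, along which each $f^\theta$ converges. As $|x_i|\le(M-1)\Lambda$, the two limits have the same support. Now $t_1\to\bar b$, so $f_2\to0$ by (6). Also, the ratios in (6) are nondecreasing in $j$.

If $f_1\to1$, then $x_1\to0$ and $y_1\ge x_{n+1}\to n\Lambda$. So $\limsup\tau_1\le-n\Lambda<\bar b$, a contradiction.

Hence some state above 2 retains positive mass, and some ratio in (6) diverges. The last ratio then diverges too, so $t_{M-1}\to\underline b$ and $f_{M-1}\to0$. As the ratios are nondecreasing, every interior $f_j$ is at most $\max\{f_2,f_{M-1}\}\to0$.

If $f_M\to1$, the mirror argument gives $\liminf\tau_{M-1}\ge n\Lambda>\bar b$, contradicting $t_{M-1}\to\underline b$. So both extreme states retain positive mass. Then $y_1-y_0\to(M-1)\Lambda$, and (8) gives $\tau_1-\tau_{M-1}\to0$. This contradicts $t_1-t_{M-1}\to B$.

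**Step 4: Completing the proof.** Fix such a $\zeta$, and consider any fixed point at $\eta=0$. By (8), $Q>\lambda^{M-1}e^{-B}$. Since $y_1\le x_M$ and $y_0\ge x_1$, we have $\tau_1\ge-x_1-x_M\ge\tau_{M-1}$. Thus $|x_1+x_M|<b^*$, and
$$x_1<\tfrac12\big(b^*-(M-1)\Lambda\big)<-2b^*.$$
It follows that $x_n<-b^*$, and likewise $x_{M-n+1}>b^*$. So the provisional actions are optimal. Also,
$$a^L<e^{-y_1}=e^{x_1+\tau_1}<e^{3b^*/2}\lambda^{-(M-1)/2},$$
and likewise for $1-a^H$.

As $\eta\to0$, every limit of fixed points is a fixed point at $\eta=0$. So for small $\eta$, all these strict inequalities persist, no truncation binds, and $x_{j+1}-x_j>B$. Then
$$c_j=x_j+\bar z+t_j=x_{j+1}+\underline z+t_j'$$
is increasing in $j$. As $\Delta_j^\theta>0$, a self in state $i$ optimally picks the state $j$ with $c_{j-1}<x_i+z+b<c_j$, where $c_0=-\infty$ and $c_M=\infty$.

Because $z_S-z_{S-1}>B$, we have $x_i+z+b>c_i$ iff $z=z_S$ and $b>t_i$. Because $x_{i+1}-x_i>B$, we never have $x_i+z+b>c_{i+1}$. Downward moves are symmetric. The moves in (a) are therefore best replies. ∎

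### A.5 Filtered Learning: Proof of Proposition 5

Choose disjoint signal events with chances $\mu_+^\theta,\mu_-^\theta$ whose log likelihood ratios satisfy $z_+>0>z_-$ and $\Lambda'\equiv z_+-z_->B$. Choose $t\in(\underline b,\bar b)$ with
$$\bar b-z_+<t<\underline b-z_-.\tag{9}$$
Fix $n\ge2$ with $n\Lambda'>3b^*$, and put $\alpha=\eta^{1/(n+1)}$. On the first event, the filter reports "$+$" with chance $\alpha r$. On the second, it reports "$-$" with chance $\alpha$. Otherwise it reports a blank, whose evidence is $O(\alpha)$. The number $r$ is set in Step 2.

**Step 1: Candidate strategies.** Order $2n$ states as $1<\dots<n<n'<\dots<1'$. Define target beliefs
$$x_j^*=-\tfrac12(n\Lambda'+t)+(j-1)z_+,\qquad x^*_{j'}=\tfrac12(n\Lambda'-t)+(j-1)z_-.$$
The target cutoff just above $j$ is $c_j^*=x_j^*+z_++t$, and the one just below $j'$ is $c^*_{j'}=x^*_{j'}+z_-+t$. These agree for $j=n$. Beliefs and cutoffs strictly rise along the order, and $x_1^*<-b^*<b^*<x^*_{1'}$.

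Let $(x,c)$ range over a small closed box centered at $(x^*,c^*)$. A self in state $i$ moves to the state whose cutoffs enclose $x_i+z+b$. If she must decide, she takes action 1 iff $x_i+b>0$. Thus action 1 is never taken in state 1, and always in state $1'$. All estimates below are uniform on the box as $\alpha\to0$.

By (9), the memory leaves state $j$ upward only after "$+$". It does so with chance $\alpha r\mu_+^\theta p_j$, where $p_j=1-G(c_j-x_j-z_+)$. If $j<n$, it then lands in $j+1$, again by (9). If $j\ge2$, the memory leaves $j$ downward with chance $\rho_j+o(1)$, where $\rho_j=G(c_{j-1}-x_j)$.

The numbers $p_j$ and $\rho_j$ do not depend on $\theta$. They are near $1-G(t)>0$ and $G(t)>0$. Define $p_{j'}$ and $\rho_{j'}$ in mirror fashion. Put
$$K_j=\frac{p_1\cdots p_j}{\rho_2\cdots\rho_j},$$
and define $K_{j'}$ likewise.

**Step 2: Induced beliefs.** The upward flow across $c_j$ is $R_j^\theta=f_j^\theta\alpha r\mu_+^\theta p_j$. It equals the downward flow, up to $O(\eta)$. For $j<n$, the downward flow includes $f_{j+1}^\theta(\rho_{j+1}+o(1))$. By induction, $f_j^\theta=O(\alpha^{j-1})$, and likewise $f_{j'}^\theta=O(\alpha^{j-1})$.

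The rest of the downward flow comes from the states $j+2,\dots,n$ and $n'$, and so it is $O(\alpha^{j+1})$. Hence $f^\theta_{j+1}=R_j^\theta/\rho_{j+1}+o(\alpha^j)$, and
$$R_j^\theta=\alpha^j\big[f_1^\theta(r\mu_+^\theta)^jK_j+o(1)\big],\qquad j\le n.\tag{10}$$
The mirror formula holds in the upper half. Balancing the flows across the middle cutoff gives
$$f_1^\theta(r\mu_+^\theta)^nK_n=f^\theta_{1'}(\mu_-^\theta)^nK_{n'}+o(1),\qquad f_1^\theta+f^\theta_{1'}=1+o(1).$$

Since $-n\Lambda'<x_1^*<0$, some $\omega>0$ solves $(1+\omega)/(1+\omega e^{n\Lambda'})=e^{x_1^*}$. Define the continuous function $r=r(x,c)$ by
$$(r\mu_+^L/\mu_-^L)^n\,K_n/K_{n'}=\omega.$$
Then $f_{1'}^\theta/f_1^\theta$ tends to $\omega$ in state $L$, and to $\omega e^{n\Lambda'}$ in state $H$. So the induced beliefs in states 1 and $1'$ tend to $x_1^*$ and $x^*_{1'}$. By (10) and its mirror, all induced beliefs tend to $x^*$.

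**Step 3: Induced cutoffs.** Let $\Delta_j^\theta$ and $\Delta_{j'}^\theta$ be the increments of $v^\theta$ across $c_j$ and $c_{j'}$. They are nonnegative, since the chain is stochastically monotone and the chance of action 1 rises along the order.

The value recursion in state 1 reads $\alpha r\mu_+^\theta p_1\Delta_1^\theta=\eta v_1^\theta/(1-\eta)$. For $2\le j<n$, it gives
$$\alpha r\mu_+^\theta p_j\Delta_j^\theta=(\rho_j+o(1))\Delta_{j-1}^\theta+O\Big(\eta+\sum_{i\le j-2}\Delta_i^\theta\Big).$$
By induction and symmetry, for $j<n$,
$$\Delta_j^\theta=\frac{\eta}{\alpha^j}\Big[\frac{v_1^\theta}{(r\mu_+^\theta)^jK_j}+o(1)\Big],\qquad\Delta_{j'}^\theta=\frac{\eta}{\alpha^j}\Big[\frac{1-v_{1'}^\theta}{(\mu_-^\theta)^jK_{j'}}+o(1)\Big].\tag{11}$$
In state $n$, the recursion has an extra term $O(\alpha\sum_{i<n}\Delta^\theta_{i'})$ from moves past $n'$. This term is $O(\eta\alpha^{2-n})$, which is negligible beside $\eta\alpha^{1-n}$. So (11) also holds for $j=n$.

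All increments are thus $O(\alpha)$. Since $a^\theta$ is an average of the $v_i^\theta$, each $v_i^\theta$ equals $a^\theta+o(1)=f^\theta_{1'}+o(1)$. In particular, $1-v_{1'}^\theta=f_1^\theta+o(1)$. So the increments are positive, and the induced indifference points satisfy
$$\log\frac{\Delta_j^L}{\Delta_j^H}\to-x^*_{1'}+jz_+=c_j^*,\qquad\log\frac{\Delta_{j'}^L}{\Delta_{j'}^H}\to-x_1^*+jz_-=c^*_{j'}.$$
The equalities use $x_1^*+x^*_{1'}=-t$.

**Step 4: Completing the proof.** The map from $(x,c)$ to the induced beliefs and indifference points is continuous, and it converges uniformly to the center of the box. For small $\eta$, Brouwer's theorem gives a fixed point. There, beliefs are correct, increments are positive, and the cutoffs are increasing indifference points. So the strategies form an equilibrium under the filter $r(x,c)$.

As $\eta\to0$, the error chances tend to the limits of $f^L_{1'}$ and $f^H_1$. Each is at most $e^{-(n\Lambda'-b^*)/2}$. Choosing $n$ large gives $A>1-\delta$, with $M=2n$. ∎

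## References

Abreu, D., P. Milgrom, and D. Pearce (1991). Information and timing in repeated partnerships. *Econometrica* 59.

Anderlini, L., D. Gerardi, and R. Lagunoff (2012). Communication and learning. *Review of Economic Studies* 79.

Battaglini, M. (2017). Public protests and policy making. *Quarterly Journal of Economics* 132.

Bénabou, R., and J. Tirole (2002). Self-confidence and personal motivation. *Quarterly Journal of Economics* 117.

Berg, T., O. Ordentlich, and O. Shayevitz (2024). Statistical inference with limited memory: A survey. arXiv:2312.15225.

Chatterjee, K., and T.-W. Hu (2023). Learning with limited memory: Bayesianism vs heuristics. *Journal of Economic Theory* 209.

Cover, T. (1969). Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40.

Crawford, V., and J. Sobel (1982). Strategic information transmission. *Econometrica* 50.

Goeree, J., T. Palfrey, and B. Rogers (2006). Social learning with private and common values. *Economic Theory* 28.

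Hellman, M., and T. Cover (1970). Learning with finite memory. *Annals of Mathematical Statistics* 41.

Jackson, M., S. Malladi, and D. McAdams (2020). Learning through the grapevine. arXiv:1812.03354.

Leung, B. (2026). Learning in a small/big world. arXiv:2009.11917.

Liu, Q., and Y. Miao (2025). Asymmetric rationality: Protocol design and behavioral anomalies. arXiv:2510.23951.

Lobel, I., and E. Sadler (2016). Preferences, homophily, and social learning. *Operations Research* 64.

Piccione, M., and A. Rubinstein (1997). On the interpretation of decision problems with imperfect recall. *Games and Economic Behavior* 20.

Sannikov, Y., and A. Skrzypacz (2007). Impossibility of collusion under imperfect monitoring with flexible production. *American Economic Review* 97.

Smith, L., and P. Sørensen (2000). Pathological outcomes of observational learning. *Econometrica* 68.

Wilson, A. (2014). Bounded memory and biases in information processing. *Econometrica* 82, 2257–2294.
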